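# On the Inheritance of Shallow Scores in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free guarantees for two-layer score networks require the scores of all noised distributions to be approximable with moderate norm. Assumptions on data, however, naturally concern the clean score. We ask whether the first property follows from the second, and show that it does not.

We construct nearly isotropic targets on $\mathbb R^d$ with a polynomial log-Sobolev constant whose score is *exactly* a two-layer ReLU network of polynomial size. Yet the time-dependent score matching loss stays bounded away from zero over all two-layer networks of norm up to $e^{cd}$. We determine the optimal loss up to $o(1)$ and prove that all near-optimal networks generate the same wrong distribution, at total variation distance at least $0.99$ from the target.

The same failure occurs, up to norm $\exp(cd^{1/13})$, for strongly log-concave targets whose score has $3d$ neurons. In that case the network class contains an accurate sampler, which the training objective rejects. Under a standard cryptographic assumption, noising can make a nearly shallow score hard at every depth. Finally, we prove that inheritance does hold for bounded spectral Barron perturbations of a Gaussian.

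## 1 Introduction

A diffusion model learns a distribution $p_0$ by fitting the scores $\nabla\log p_t$ of its noised versions. Li, Li, Zhang and Bian [1] analyzed this procedure for a ReLU random feature model trained by gradient flow, and obtained an early-stopping rate whose exponent is independent of the dimension. Their bound contains the best loss attainable in the model, and its constant contains the norm of the optimal network. In their Remark 2, the assumption on this norm is supported by the Barron regularity of the clean score $\nabla\log p_0$. But the network has to fit $\nabla\log p_t$ at every time. This raises the following question.

> If $\nabla\log p_0$ is a small two-layer network, can the scores $\nabla\log p_t$ be approximated by a small two-layer network?

The answer matters for two reasons:

- In theory, it decides whether the targets that suit shallow energy-based models [2, 3] also suit shallow diffusion models.
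- In practice, noise is added to make score learning easier. It smooths the density and joins separated modes, so one might expect it to simplify the score too.

Our main results are as follows:

- **Noising can raise the required norm from polynomial to exponential** (Theorem 1). This holds for all Lipschitz activations, feature distributions and time embeddings, and also when both layers are trained.
- **The failure reaches the generated samples.** Every near-minimizer of the loss generates one explicit wrong distribution. This happens even for strongly log-concave targets that another small two-layer network samples accurately (Theorem 2), and it happens along gradient flow in the model of [1] (Corollary 1).
- **Depth is not a general remedy**, provided that local pseudorandom generators exist (Theorem 3).
- **Bounded perturbations of a Gaussian inherit shallowness**, at polynomial cost for each fixed accuracy (Theorem 4).

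Section 2 reviews earlier work. Section 3 gives the setting and the results, and Section 4 discusses their scope. Complete proofs are in the appendix.

## 2 Related Work

- First, on upper bounds, Cole and Lu [4] treat targets whose log-density relative to a Gaussian is a Barron function. They use deep networks, and their prefactors can be exponential in $d$. Shallow score networks are analyzed in [5, 6]. Theorem 4 shows that two layers suffice for bounded perturbations in the spectral Barron class. Its proof uses the interpolation method of Barvinok [7].

- Second, on lower bounds, the closest work is by Dogariu and Bruna [8]. They prove width lower bounds for shallow score networks in which the exponent of $d$ grows as the tolerance shrinks. Wang [9] proves polynomial barriers for frozen features. Our bounds concern the norm, hold at constant tolerance, and identify the generated law. To our knowledge, earlier lower bounds do not treat targets whose clean score is itself a small two-layer network, so that the noise alone creates the difficulty.

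- Third, on depth separation, Fourier arguments against two-layer networks go back to [10]. Domingo-Enrich [11] used a parity construction, with a Fourier transform that factorizes over coordinates, to build distributions that two-layer discriminators cannot distinguish. We use this factorization idea. The new points are to produce such a pair by noising two shallow models, to retain log-concavity, and to deduce what the trained sampler does. That marginalizing hidden units adds a nonlinearity is familiar from restricted Boltzmann machines [12].

- Finally, on comparisons between methods, the efficiency of score matching without noise is tied to isoperimetry [13]. Computational obstacles to denoising or score estimation appear in [14, 15, 16], and a statistical separation between learning a distribution and learning its score appears in [17]. The proof of Theorem 3 uses the link between the integrated denoising loss and the likelihood, which is exploited for hardness in [18]. What Theorem 3 adds is a nearly shallow clean score together with a polynomial log-Sobolev constant.

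## 3 Formulation and Results

### 3.1 Problem Formulation

We write $\gamma$ for the standard Gaussian law, $|\cdot|$ for the Euclidean norm, and $I(\mu)=\mathbb E_\mu|\nabla\log\mu|^2$ for the Fisher information. The letters $c,C$ denote positive absolute constants, and $\mathrm{poly}$ denotes a quantity bounded by a polynomial in $d$. The log-Sobolev constant $C_{\rm LS}(p)$ is the least constant such that $D_{\rm KL}(\mu\|p)\le\frac12C_{\rm LS}(p)\,\mathbb E_\mu|\nabla\log(\mu/p)|^2$ for all $\mu$.

**Forward perturbation.** We use the Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dW_t$. If $X_0\sim p_0$, its marginal $p_t$ is the law of
$$e^{-t}(X_0+v_tG),\qquad v_t^2=e^{2t}-1,\quad G\sim\gamma .$$
The horizon is $T=K\log d$, where $K$ is a sufficiently large absolute constant.

**Reverse sampling.** A field $s=(s_t)_{t\le T}$ defines the sampler
$$d\hat X_u=\big[\hat X_u+2s_{T-u}(\hat X_u)\big]du+\sqrt2\,dW_u,\qquad \hat X_0\sim\gamma. \tag{1}$$
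We denote the law of $\hat X_{T-t}$ by $p^s_t$. The generated distribution is $p^s_0$.

**Loss objectives.** Set
$$\mathcal L_p^{[a,b]}(s)=\int_a^b\mathbb E_{p_t}|s_t-\nabla\log p_t|^2\,dt,\qquad \mathcal L_p=\mathcal L_p^{[0,T]}.$$
This is the excess denoising score matching loss under likelihood weighting. It satisfies $D_{\rm KL}(p_0\|p_0^s)\le\mathcal L_p(s)+D_{\rm KL}(p_T\|\gamma)$ [19], which is the starting point of [1].

**Score networks.** Our lower bounds apply to a large class, and the networks attaining them come from a small one.

**Definition 1.** A *two-layer network* is a finite sum of fields
$$x\mapsto\int a\,\sigma(w\cdot x+b)\,d\rho(a,w,b),\qquad a,w\in\mathbb R^d,\ b\in\mathbb R,$$
each with its own measure $\rho$ and its own $1$-Lipschitz activation satisfying $\sigma(0)=0$. Its *norm* is the infimum, over representations, of the sum of the integrals $\int|a|(|w|+|b|)\,d\rho$. For a jointly measurable time-dependent field, put $\|s\|=\sup_t\|s_t\|$. The networks at different times need not be related.

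A *small network* is a field $\sum_{i\le m}a_i\,\mathrm{ReLU}(w_i\cdot x+u_it+b_i)$ whose width and weights are at most $\mathrm{poly}$ in magnitude.

**Training.** The model of [1] is
$$s_{t,\theta}(x)=\frac1m\sum_{i=1}^m a_i\,\mathrm{ReLU}\big(w_i\cdot x+u_i\cdot e(t)\big),\qquad \theta=(a_1,\dots,a_m)/\sqrt m. \tag{2}$$
The features $(w_i,u_i)$ are drawn independently from a law $\rho_0$ and frozen. We normalize them so that $\|w_i\|_1+\|u_i\|_1\le1$ and $\|e(t)\|_\infty\le1$. Training is the gradient flow $\dot\theta(\tau)=-\nabla_\theta\mathcal L_p(s_{\theta(\tau)})$ with $\theta(0)=0$.

### 3.2 Main Results

#### 3.2.1 Failure of Inheritance

The following definition describes the failure that we prove. It refers to a sequence of targets with $d\to\infty$, and the $o(1)$ terms are uniform in $s$.

**Definition 2.** A distribution $q_0$ is a *decoy for $p_0$ at budget $R$* if $\mathrm{TV}(p_0,q_0)\ge0.99$, the divergence $\kappa=D_{\rm KL}(p_0\|q_0)$ lies in $[9,C]$, and the following hold.

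- (a) Every two-layer network with $\|s\|\le R$ has $\mathcal L_p(s)\ge\kappa-o(1)$.
- (b) Some small network has $\mathcal L_p(s)\le\kappa+o(1)$.
- (c) Every two-layer network with $\|s\|\le R$ satisfies
$$\mathrm{TV}(p_0^s,q_0)^2\le C\big(\mathcal L_p(s)-\kappa\big)+o(1).$$

Thus the optimal loss is flat from a polynomial budget up to $R$, and approaching it forces the model to generate $q_0$.

**Theorem 1.** For infinitely many $d$ there is a density $p_0$ on $\mathbb R^d$ such that:

1. $\nabla\log p_0$ is a small network;
2. $\mathrm{Cov}(p_0)=\mathrm{Id}+o(1)$ in operator norm, and $C_{\rm LS}(p_0)\le d^5$;
3. $p_0$ has a decoy at budget $R=e^{cd}$.

This target has many fine oscillations. The next one has a convex potential.

**Theorem 2.** For infinitely many $d$ there is a $\frac16$-strongly log-concave density $p_0$ on $\mathbb R^d$ such that:

1. $\nabla\log p_0$ is a small network with at most $3d$ neurons;
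2. some small network $s$ with at most $5d$ neurons has $\mathrm{TV}(p_0^s,p_0)=o(1)$;
3. $p_0$ has a decoy at budget $R=\exp(cd^{1/13})$.

**Proof sketch.**

1. The decoy is a product of blocks $\xi_j$. The target multiplies it by a periodic function of one linear form $S=\sum_{j\le r}\ell(\xi_j)$. This adds only a ridge function to the clean score. Independent copies amplify the distance between the two laws.
2. The value $\ell(\xi_j)$ is stored at a fine scale, which a small amount of noise erases. It can still be recovered from the noisy block, but only nonlinearly. The ridge function therefore turns into a periodic function of a *sum of nonlinear functions*.
3. From then on, all two-dimensional marginals of $p_t$ and $q_t$ agree up to $e^{-cr}$. Up to an additive constant, the loss of a two-layer network depends only on these marginals.
4. With $t_*$ denoting the time of erasure, we obtain
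$$\mathcal L_p(s)=\kappa+\mathcal L_p^{[0,t_*]}(s)+\mathcal L_q^{[t_*,T]}(s)+o(1)\qquad\text{whenever }\|s\|\le R. \tag{3}$$
This gives (a). An approximation of the noised scores of $q_0$ gives (b), and Girsanov's theorem gives (c).

The details are in Appendices A.2–A.4.

**Corollary 1.** Let $p_0,q_0,R$ be as in Theorem 1 or Theorem 2, and train the model (2).

1. For every width, feature law and time embedding, $\mathcal L_p(s_{\theta(\tau)})\ge\kappa-o(1)$ for all $\tau\le R$.
2. There are an embedding and a feature law whose reproducing kernel Hilbert space (RKHS) contains $\nabla\log p_0$ with polynomial norm, and for which the following holds. If $m\ge d^C$, then with probability $1-o(1)$ the generated distribution is within $o(1)$ of $q_0$ in total variation for all $\tau\in[d^C,R]$.

**Remark 1.** In Theorem 2 the class is expressive enough to generate the target. The error comes from the objective, which prefers networks that generate the decoy.

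#### 3.2.2 Networks of Arbitrary Depth

A *local pseudorandom generator* is a family of maps $\mathsf G:\{\pm1\}^n\to\{\pm1\}^{n'}$ with $n'\le2n$ and $n'-n\to\infty$ that has two properties. Each output depends on at most four inputs. No polynomial-size circuit family distinguishes the image of a uniform string from a uniform string with inverse-polynomial advantage. Such generators exist if any pseudorandom generator is computable in logarithmic depth [20].

**Theorem 3.** Suppose that a local pseudorandom generator exists. Then for infinitely many $d$ there is a density $p_0$ on $\mathbb R^d$ such that:

1. for each fixed $a$, the score $\nabla\log p_0$ is within $d^{-a}$ of a small network in $L^2(p_0)$;
2. $C_{\rm LS}(p_0)\le\mathrm{poly}$;
3. $\mathcal L_p(s)\to\infty$ for every sequence of ReLU networks $s$ in $(x,t)$, of any depth, with polynomially many weights of polynomial bit length.

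**Proof sketch.** Store the seed of the generator at a fine scale and its output at a coarse scale. Once noise has erased the seed, a network with bounded loss would distinguish the output from a uniform string. See Appendix A.6.

#### 3.2.3 Inheritance for Bounded Perturbations

**Theorem 4.** Let $p_0\propto e^f\gamma$, where $|f|\le\beta$ and
$$f(x)=\int e^{i\omega\cdot x}\hat f(d\omega),\qquad\int(1+|\omega|)^2\,|\hat f|(d\omega)\le B,\qquad B\ge2 .$$
For every $\varepsilon\in(0,\frac12]$ there is a time-dependent two-layer network with
$$\mathcal L_p(s)\le\varepsilon,\qquad\|s\|\le d+B^{C_\beta\log(1/\varepsilon)},$$
where $C_\beta$ depends only on $\beta$.

**Proof sketch.** Replace $f$ by $zf$. The noised score is holomorphic in $z$ on a neighborhood of $[0,1]$ that depends only on $\beta$. Hence $O_\beta(\log(1/\varepsilon))$ Taylor coefficients at zero determine it to the required accuracy, and the $j$-th coefficient has norm $B^{O(j)}$. See Appendix A.7.

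## 4 Discussion

- Our results do not contradict the inequalities of [1], which retain the approximation error and the norm of the optimal network. They show that a shallow clean score does not control these two quantities. Our targets have Gaussian tails, whereas Theorem 1 of [1] assumes compact support.
- The lower bounds concern the norm. They cover all networks whose width and weights are at most $R^c$, but not networks with unrestricted weights.
- The target in Theorem 2 is ill-conditioned. We do not know whether a shallow target that is both isotropic and log-concave can have a decoy at a superpolynomial budget. The exponent $1/13$ is not optimized.
- Theorem 3 is conditional and concerns only the loss. The other results are unconditional.

## 5 Conclusion

Adding noise can make a score exponentially harder to represent, because the variables that it erases act as hidden units. When this happens, minimizing the denoising loss over shallow networks can select a specific wrong distribution, even though the same class contains an accurate sampler. A dimension-free theory of shallow diffusion models therefore needs more than a shallow clean score. The hypothesis of Theorem 4 is one sufficient condition.

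## A Technical Results and Proofs

### A.1 Preliminaries

We write $\mathcal F\mu(\omega)=\mathbb E_\mu e^{i\omega\cdot x}$ and $\|u\|_{\mathbb T}=\mathrm{dist}(u,\mathbb Z)$. The Ornstein–Uhlenbeck semigroup is $P_t$. We use three groups of standard facts.

**(F1) Girsanov's inequality** [19, 21]. Run the exact reverse process of $\mu$ and the dynamics (1) from time $b$ down to time $a$, both started from $\mu_b$. The KL divergence of the first path law from the second is at most $\mathcal L^{[a,b]}_\mu(s)$. If (1) starts from $\gamma$, one adds $D_{\rm KL}(\mu_b\|\gamma)$.

**(F2) Entropy dissipation.** If $p_0/q_0$ is bounded above and away from zero, de Bruijn's identity gives
$$\int_a^b\mathbb E_{p_t}|\nabla\log(p_t/q_t)|^2dt=D_{\rm KL}(p_a\|q_a)-D_{\rm KL}(p_b\|q_b).$$
The differential entropy satisfies $\frac d{dt}\mathsf h(\mu_t)=I(\mu_t)-d$. Moreover $I(\mu_t)\le e^{2t}I(\mu_0)$, and $D_{\rm KL}(\mu_t\|\gamma)\le Ce^{-2t}(d+\mathbb E_{\mu_0}|x|^2)$ for $t\ge1$.

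**(F3) Log-Sobolev inequalities** [22]. An $a$-strongly log-concave law has log-Sobolev and Poincaré constants at most $1/a$. The log-Sobolev constant tensorizes. It grows by at most $e^{\sup f-\inf f}$ under a tilt by $e^f$, and by at most $L^2$ under an $L$-Lipschitz map. Langevin dynamics contracts the KL divergence to its target by the factor $e^{-2t/C_{\rm LS}}$.

Call $f(x,t)$ *tame* if it depends on $t$ and at most five coordinates of $x$, is locally Lipschitz, and satisfies
$$|f|+|\nabla_{x,t}f|\le\mathrm{poly}\cdot(1+|x|+1/t)^C,\qquad 0<t\le T .$$

**Lemma 1.** Let $\nu$ be a law on $\mathbb R^k$, $k\le d$, with
$$I(\nu)\le\mathrm{poly},\qquad\mathbb E_\nu\exp(|x|^2/\mathrm{poly})\le2. \tag{4}$$
Suppose that each coordinate of a field $F$ is a sum of polynomially many tame functions, and fix $a>0$. Then some small network has $\mathcal L_\nu(s)\le2\mathcal L_\nu(F)+d^{-a}$. If $F$ does not depend on $t$, then $F$ is within $d^{-a}$ of a time-independent small network in $L^2(\nu)$.

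*Proof.* Multiply $F$ by the piecewise linear cutoff that equals $0$ for $t\le t_1$ and $1$ for $t\ge2t_1$. By convexity, the loss increases by at most $\int_0^{2t_1}I(\nu_t)\,dt$. This is below $d^{-a}/4$ for some $t_1=1/\mathrm{poly}$.

Let $B$ be a large power of $d$. On $[-B,B]^k\times[0,T]$, each summand is now a function of at most six variables whose size and Lipschitz constant are at most $B^C$. Extend it to a periodic Lipschitz function. By Jackson's theorem, it is within $1/B$ of a trigonometric polynomial whose number of terms, frequencies and coefficients are at most $B^C$. Interpolating each plane wave piecewise linearly gives a ReLU network with uniform error $2/B$ and with width and weights at most $B^C$.

Outside the box, the summand and the network are both bounded by $B^C(1+|x|)^C$, and this region has $\nu_t$-probability at most $Ce^{-B^2/\mathrm{poly}}$. For a large enough power $B$, the total squared error is therefore below any prescribed inverse polynomial. The first claim follows from $|u+v|^2\le2|u|^2+2|v|^2$. For the second, omit the time variable. ∎

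### A.2 A General Construction of Decoys

Let $\phi$ be the $1$-periodic function given by
$$\phi(u)=\tfrac12u^2\quad(|u|\le\tfrac14),\qquad\phi(u)=\tfrac1{16}-\tfrac12(u-\tfrac12)^2\quad(|u-\tfrac12|\le\tfrac14).$$
For an integer $M$, put $\phi_M=\phi\,\mathbf 1_{[-M,M]}$. Then $\phi_M\in C^1$, $0\le\phi_M\le\frac1{16}$ and $|\phi_M''|\le1$ almost everywhere. Its derivative is a ReLU network with $4M+2$ neurons.

Take a law $\nu$ on $\mathbb R^k$, a linear form $\ell$, an integer $r$ and an amplitude $\alpha\in(0,1]$. Define
$$\mathsf q=\nu^{\otimes r},\qquad S=\sum_{j=1}^r\ell(\xi_j),\qquad g=\frac{e^{\alpha\phi_M(S)}}{\mathcal Z},\qquad\mathsf p=g\,\mathsf q,$$
where $\mathcal Z$ normalizes $\mathsf p$. Finally, set
$$p_0=\mathsf p^{\otimes N},\qquad q_0=\mathsf q^{\otimes N},\qquad N=\lambda/\alpha^2\in\mathbb N,\qquad d=Nrk .$$
Here $\lambda\ge2$ is an absolute integer constant, fixed in Step 1 below. The score of $\mathsf p$ is the score of $\mathsf q$ plus $\alpha\phi_M'(S)\nabla S$. So $\nabla\log p_0$ is a small network whenever $\nabla\log\nu$ is one and $M,|\nabla\ell|\le\mathrm{poly}$.

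**Proposition 1.** Let $r\to\infty$ with $d\le r^C$. Suppose that the following hold for some $v_*\in[1/\mathrm{poly},1]$.

- **(H0)** The law $\nu$ satisfies (4), and $\mathsf q(|S|>M)\le2e^{-r/2}$.
- **(H1)** For all integers $n\ne0$ and all $\omega\in\mathbb R^k$,
$$\big|\mathbb E_\nu e^{2\pi in\ell(\xi)+i\omega\cdot\xi}\big|\,e^{-v_*^2|\omega|^2/4}\le e^{-c}.$$
- **(H2)** Some function $\hat S$ of $(\xi_j+v_*G_j)_{j\le r}$ satisfies $\mathbb E_{\mathsf q}\|S-\hat S\|_{\mathbb T}^2=o(1)$.
- **(H3)** Some small network $s^\nu$ on $\mathbb R^k$ has $\mathcal L_\nu(s^\nu)=o(1/(Nr))$.

Then $q_0$ is a decoy for $p_0$ at budget $e^{c'r}$, for an absolute constant $c'>0$.

*Proof.* Define $t_*$ by $v_{t_*}=v_*$. The ratio $g$ takes values in $[e^{-\alpha/16},e^{\alpha/16}]$. So does $g_t=\mathsf p_t/\mathsf q_t$, which is a conditional expectation of $g$. In particular $|g_t-1|\le\alpha$ and $|1/g_t-1|\le\alpha$. It follows that
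$$\kappa\le N\alpha^2=\lambda,\qquad\mathbb E_{p_t}(q_t/p_t)^2\le(1+\alpha^2)^N\le e^\lambda, \tag{5}$$
and that the marginal of $p_t$ on each block is at most $2\nu_t$.

Also $D_{\rm KL}(\mathsf p_T\|\mathsf q_T)\le\mathbb E_{\mathsf q_T}(g_T-1)^2\le2\,\mathrm{TV}(\mathsf p_T,\mathsf q_T)$. By (F2) and Pinsker's inequality, this is at most $\mathrm{poly}\cdot e^{-T}$, with a polynomial independent of $K$. For large $K$ we get
$$D_{\rm KL}(p_T\|q_T)=o(1),\qquad D_{\rm KL}(q_T\|\gamma)=o(1). \tag{6}$$

*Step 1: the two laws are far apart.* By (H1) with $\omega=0$, we have $|\mathbb E_{\mathsf q}e^{2\pi inS}|\le e^{-cr}$ for $n\ne0$. The functions $\phi$ and $\phi^2$ have summable Fourier coefficients. Together with (H0), this shows that $\mathrm{Var}_{\mathsf q}\,\phi_M(S)$ converges to the variance of $\phi$ under the uniform law on $[0,1]$, which is positive. Hence
$$1-\mathbb E_{\mathsf q}\sqrt g\ge\tfrac12\mathrm{Var}_{\mathsf q}\sqrt g\ge c\alpha^2,\qquad\int\sqrt{p_0q_0}\le e^{-c\lambda}.$$
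Fix $\lambda$ so that $e^{-c\lambda}\le0.01$. Then $\mathrm{TV}(p_0,q_0)\ge0.99$ and $\kappa\ge2\log100>9$.

*Step 2: almost no divergence is lost before $t_*$.* Let $\bar g$ be the conditional expectation of $g$ under $\mathsf q$ given $(\xi_j+v_*G_j)_j$. Using $\log u\le u-1$,
$$\Delta:=\kappa-D_{\rm KL}(p_{t_*}\|q_{t_*})=N\,\mathbb E_{\mathsf q}\Big[g\log\frac g{\bar g}\Big]\le N\,\mathbb E_{\mathsf q}\frac{(g-\bar g)^2}{\bar g}.$$
Now $\bar g\ge\frac12$, and $\bar g$ predicts $g$ in mean square at least as well as $e^{\alpha\phi(\hat S)}/\mathcal Z$ does. Therefore
$$\Delta\le CN\alpha^2\big(\mathbb E_{\mathsf q}\|S-\hat S\|_{\mathbb T}^2+\mathsf q(|S|>M)\big)=o(1). \tag{7}$$

*Step 3: after $t_*$, two-layer networks cannot distinguish the two laws.* Expand
$$g^*:=\frac{e^{\alpha\phi(S)}}{\int_0^1e^{\alpha\phi}}=1+\sum_{n\ne0}c_ne^{2\pi inS},\qquad\sum_n|c_n|\le C .$$
By (H0) and (H1), $\mathcal Z=\int_0^1e^{\alpha\phi}+O(e^{-cr})$, so $\mathbb E_{\mathsf q}|g-g^*|\le Ce^{-cr}$. Each term of the expansion factorizes over the $r$ blocks, and (H1) gives
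$$|\mathcal F\mathsf p(\omega)-\mathcal F\mathsf q(\omega)|\,e^{-v_*^2|\omega|^2/4}\le Ce^{-cr}.$$
Telescoping over the $N$ copies gives the same bound for $p_0$ and $q_0$, with an extra factor $N$.

We have $\mathcal Fp_t(\omega)=\mathcal Fp_0(e^{-t}\omega)\exp(-e^{-2t}v_t^2|\omega|^2/2)$. For $t\ge t_*$, both $v_t\ge v_*$ and $e^{-2t}v_t^2\ge v_*^2/2$ hold. Thus
$$|\mathcal Fp_t(\omega)-\mathcal Fq_t(\omega)|\le CNe^{-cr}e^{-v_*^2|\omega|^2/8}.$$
Let $f$ be the difference of the marginal densities of $p_t$ and $q_t$ on any two-dimensional subspace. Fourier inversion gives $\|f\|_\infty\le\mathrm{poly}\cdot e^{-cr}$. Both laws have polynomially bounded eighth moments, so Cauchy–Schwarz yields
$$\int(1+|y|^2)|f|\le\|f\|_\infty^{1/2}\Big(\int(1+|y|^2)^4|f|\Big)^{1/2}\Big(\int(1+|y|^2)^{-2}\Big)^{1/2}\le e^{-c_1r} \tag{8}$$
for an absolute constant $c_1>0$ and large $r$.

Integration by parts gives
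$$\mathbb E_{p_t}|s_t-\nabla\log p_t|^2=\mathbb E_{p_t}\big[|s_t|^2+2\nabla\cdot s_t\big]+I(p_t).$$
The function $|s_t|^2$ is an integral over pairs of neurons. Each pair depends on a two-dimensional projection $y$ and is bounded by $|a||a'|(|w|+|b|)(|w'|+|b'|)(1+|y|^2)$. The divergence is an integral of ridge functions bounded by $|a||w|$. Consequently, for $\|s\|\le R:=e^{c_1r/4}$,
$$\big|\mathcal L_p^{[t_*,T]}(s)-\mathcal L_q^{[t_*,T]}(s)-\Gamma\big|\le T(R^2+2R)e^{-c_1r}=o(1), \tag{9}$$
where $\Gamma=\int_{t_*}^T(I(p_t)-I(q_t))\,dt$ does not depend on $s$.

*Step 4: the value of $\Gamma$.* Let $s^\circ$ apply $s^\nu$ to each block. It is a small network, so $\|s^\circ\|\le R$. By (H3), $\mathcal L_q(s^\circ)=o(1)$. Since the block marginals of $p_t$ are at most $2\nu_t$, we also have
$$\int_0^T\mathbb E_{p_t}|s_t^\circ-\nabla\log q_t|^2dt=o(1).$$
By (F2), (6) and (7), the integral of $\mathbb E_{p_t}|\nabla\log(p_t/q_t)|^2$ is $o(1)$ over $[0,t_*]$ and $\kappa+o(1)$ over $[t_*,T]$. The triangle inequality gives
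$$\mathcal L_p^{[0,t_*]}(s^\circ)=o(1),\qquad\mathcal L_p^{[t_*,T]}(s^\circ)=\kappa+o(1).$$
This proves (b). Taking $s=s^\circ$ in (9) shows that $\Gamma=\kappa+o(1)$. Identity (3) follows, and with it (a).

*Step 5: the generated distribution.* Let $\mathsf K_p(x)$ and $\mathsf K_q(x)$ be the laws of $X_0$ given $X_{t_*}=x$ under $p$ and $q$. Let $\mathsf K_s(x)$ be the corresponding transition law of the sampler. By (F1), (6) and the chain rule for KL divergence,
$$D_{\rm KL}(q_{t_*}\|p^s_{t_*})\le\mathcal L_q^{[t_*,T]}(s)+o(1),$$
$$\mathbb E_{p_{t_*}}D_{\rm KL}(\mathsf K_p\|\mathsf K_s)\le\mathcal L_p^{[0,t_*]}(s),\qquad\mathbb E_{p_{t_*}}D_{\rm KL}(\mathsf K_p\|\mathsf K_q)=\Delta .$$
Pinsker's inequality gives $\mathrm{TV}(\mathsf K_s,\mathsf K_q)^2\le D_{\rm KL}(\mathsf K_p\|\mathsf K_s)+D_{\rm KL}(\mathsf K_p\|\mathsf K_q)$. By Cauchy–Schwarz and (5),
$$\mathbb E_{q_{t_*}}\mathrm{TV}(\mathsf K_s,\mathsf K_q)\le e^{\lambda/2}\big(\mathcal L_p^{[0,t_*]}(s)+\Delta\big)^{1/2}.$$
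The distance $\mathrm{TV}(p_0^s,q_0)$ is at most this quantity plus $\mathrm{TV}(p^s_{t_*},q_{t_*})$. Hence
$$\mathrm{TV}(p_0^s,q_0)^2\le2e^\lambda\big(\mathcal L_p^{[0,t_*]}(s)+\mathcal L_q^{[t_*,T]}(s)\big)+o(1).$$
By (3), this is (c). ∎

### A.3 Proof of Theorem 1

The block is a one-dimensional Gaussian multiplied by a fine comb. The spacing of the teeth differs slightly on the two half-lines.

**The block.** Let $\eta$ be the $1$-periodic function with mean one given by
$$\eta(u)\propto\exp\Big(-80\log r\cdot\phi\big(\tfrac12\min\{r^2\|u\|_{\mathbb T},1\}\big)\Big).$$
The exponent lies in $[-5\log r,0]$, and it equals $-5\log r$ when $\|u\|_{\mathbb T}\ge r^{-2}$. Since $\phi(y)\le y^2/2$, the right side has mean at least $cr^{-2}/\sqrt{\log r}$. For large $r$, it follows that
$$\eta(u)\le r^{-2}\ \text{ if }\|u\|_{\mathbb T}\ge r^{-2},\qquad\|\eta''\|_\infty\le r^7 .$$
The Fourier coefficients of $\eta$ therefore satisfy $\eta_0=1$ and $|\eta_j|\le\min\{1,r^7/j^2\}$.

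Put $\Omega=r^8$, and let $\bar x$ denote $x$ clipped to $[-r,r]$. Take
$$\nu(x)\propto\gamma(x)\,\eta(\Omega\bar x-\bar x_+),\qquad\ell(x)=\Omega x,\qquad v_*=r^{-2},\qquad M=\Omega r^2,\qquad\alpha=1 .$$
Then $d=\lambda r$. At $x=0$ and $x=\pm r$ the argument of $\eta$ is an integer, where $\eta'$ vanishes. So $\log\nu$ is $C^1$ and piecewise quadratic with polynomially many pieces, and its derivative is a small network. This proves claim 1.

**(H0).** The computation for (H1) below shows that the normalizing constant of $\nu$ is $1+O(1/r)$. Hence $1/\mathrm{poly}\le\nu/\gamma\le\mathrm{poly}$. Together with $|(\log\nu)'|\le|x|+\mathrm{poly}$, this gives (4). The event $|S|>M$ requires $|\xi_j|>r$ for some $j$, which has probability at most $\mathrm{poly}\cdot e^{-r^2/2}$.

**(H1).** Removing the clipping changes the unnormalized measure by at most $\mathrm{poly}\cdot e^{-r^2/2}$ in total variation. Let $F_\pm(\theta)=\int_{\pm x>0}e^{i\theta x}\gamma(x)\,dx$. Integration by parts gives $|F_\pm(\theta)|\le\min\{\frac12,1/|\theta|\}$. Moreover,
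$$\int e^{i\theta x}\gamma(x)\,\eta(\Omega x-x_+)\,dx=\sum_j\eta_j\big[F_-(\theta+2\pi j\Omega)+F_+(\theta+2\pi j\Omega-2\pi j)\big].$$
Take $\theta=2\pi n\Omega+\omega$ with $|\omega|\le\Omega$. The terms with $|j|>\Omega/4$ contribute $O(r^7/\Omega)$ in absolute value. So do the terms with $|j|\le\Omega/4$ and $j\ne-n$, because both arguments then exceed $\Omega$ in modulus. The integral thus equals
$$\eta_{-n}\big[F_-(\omega)+F_+(\omega+2\pi n)\big]+O(1/r).$$
For $n=\omega=0$, this gives the normalizing constant $1+O(1/r)$. For $n\ne0$, one of $|\omega|$ and $|\omega+2\pi n|$ is at least $\pi$, so the modulus is at most $\frac12+\frac1\pi+O(1/r)<0.9$. For $|\omega|>\Omega$, the Gaussian factor in (H1) suffices.

**(H2).** Take $\hat S=\sum_j(\xi_j+v_*G_j)_+$. Under $\nu$, the event $\|\Omega\xi-\xi_+\|_{\mathbb T}>r^{-2}$ has probability $O(r^{-2})$. By the triangle inequality, $\mathbb E\|S-\hat S\|_{\mathbb T}=O(1/r)$. The second moment is no larger, since $\|\cdot\|_{\mathbb T}\le\frac12$.

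**(H3).** Put $f=\nu/\gamma$. The score of $\nu_t$ is $-x+(P_tf)'/P_tf$. We have $P_tf\ge1/\mathrm{poly}$, and differentiating the Gaussian kernel gives $|\partial_x^jP_tf|\le\mathrm{poly}\cdot(1+1/t)^{j/2}$ for $j\le3$. Since $\partial_tP_tf=(P_tf)''-x(P_tf)'$, the score is tame. Lemma 1 gives a small network with loss at most $d^{-2}=o(1/(Nr))$.

Proposition 1 now yields claim 3.

**Isotropy and the log-Sobolev constant.** The periods of the comb partition $[-r,r]$ into intervals of length at most $1/(\Omega-1)$. On each interval, $\eta$ has mean one and $\gamma$ varies by a factor $1+O(r/\Omega)$. Hence $\mathrm{Var}(\nu)\to1$, and $\mathrm{Cov}(q_0)=(1+o(1))\mathrm{Id}$.

By (8), the covariances of $p_{t_*}$ and $q_{t_*}$ differ by $o(1)$ in operator norm. The difference at time zero is $e^{2t_*}\le2$ times as large. Finally, (F3) gives $C_{\rm LS}(\nu)\le r^5$ and then $C_{\rm LS}(p_0)\le e^{1/16}r^5\le d^5$. ∎

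### A.4 Proof of Theorem 2

The block is a location model in which a nonlinear estimator is much more accurate than the sample mean.

**The block.** Set
$$J=r^{9/8},\quad D=r^{10},\quad h=D^{-1/2},\quad\delta=v_*=J^{-2},\quad M=r,\quad\alpha=\frac1{2r}.$$
Let $\zeta\propto e^{-V}$, where $V(z)=\frac12(z_+^2+J^2z_-^2)$. The negative half-line has mass $1/(J+1)$, so $I(\zeta)=\mathbb E_\zeta V''=J$.

Take independent $Y\sim N(0,1)$ and $Z_1,\dots,Z_D\sim\zeta$. Let $\nu$ be the law of
$$\xi=(\delta Y,\ Z_1+hY,\ \dots,\ Z_D+hY),$$
with coordinates indexed by $0,\dots,D$, and let $\ell(\xi)=Y$. Then $Nr=4\lambda r^3$ and $d=4\lambda r^3(r^{10}+1)$.

**Convexity and network size.** In the variables $(Y,Z)$ of the $r$ blocks, the Hessian of $-\log\mathsf q$ is at least $\mathrm{Id}$. The tilt changes it by at most $\alpha r=\frac12$ in operator norm. The linear map $(Y,Z)\mapsto\xi$ has squared norm at most $3$. Hence $p_0$ is $\frac16$-strongly log-concave.

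Each of the $d$ variables $Y$ and $Z_i$ contributes two neurons to the score. The tilts contribute $N(4r+2)\le d$ more. This proves claim 1.

For claim 2, take $s_t(x)=\frac12(\nabla\log p_0(x)-x)$. Then (1) is Langevin dynamics for $p_0$, and (F3) gives
$$D_{\rm KL}(p_0^s\|p_0)\le3e^{-T/3}\,\mathbb E_\gamma|x+\nabla\log p_0(x)|^2=o(1)$$
for large $K$.

For claim 3 we check the hypotheses of Proposition 1.

**(H0).** The law $\nu$ is strongly log-concave, with polynomially bounded mean and a score that is a small network. This gives (4). Under $\mathsf q$ we have $S\sim N(0,r)$, which gives the tail bound.

**(H1).** Write $\omega=(\omega_0,\omega')$. The expectation in (H1) equals
$$\exp\Big(-\tfrac12\Big(2\pi n+\delta\omega_0+h\sum_{i\ge1}\omega_i\Big)^2\Big)\prod_{i\ge1}\mathcal F\zeta(\omega_i).$$
Since $\zeta\ge\frac15$ on $[0,1]$,
$$|\mathcal F\zeta(u)|\le\tfrac45+\tfrac15\Big|\frac{\sin(u/2)}{u/2}\Big|\le e^{-c\min\{u^2,1\}}.$$
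If $|\omega'|\ge1$, the product is at most $e^{-c}$. If $|\delta\omega_0|\ge1$, the Gaussian factor in (H1) is at most $e^{-1/4}$. In the remaining case $|h\sum_i\omega_i|\le|\omega'|<1$, and the first factor is at most $e^{-(2\pi-2)^2/2}$.

The last two hypotheses need some estimates. For $v>0$, let $\zeta_v$ be the density of $Z^v=Z+vG$. Put
$$\psi_v=(\log\zeta_v)',\qquad J_v=I(\zeta_v),\qquad L_v=(J^{-2}+v^2)^{-1}.$$

**Lemma 2.** We have $|\psi_v'|\le L_v$, $\ |\psi_v''|\le4L_v/v$, and $J-J^4v^2\le J_v\le J$.

*Proof.* Given $Z^v=x$, the potential of $Z$ has curvature between $v^{-2}$ and $v^{-2}+J^2$. Its Poincaré constant is therefore at most $v^2$. By the Cramér–Rao inequality, its variance lies in $[(v^{-2}+J^2)^{-1},v^2]$.

We use the two formulas
$$\psi_v(x)=\frac{\mathbb E[Z\mid x]-x}{v^2}=-\mathbb E[V'(Z)\mid x].$$
The first gives $\psi_v'=v^{-4}\mathrm{Var}(Z\mid x)-v^{-2}\in[-L_v,0]$. For Lipschitz $f$, Cauchy–Schwarz and the Poincaré inequality give
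$$\big|\partial_x^2\,\mathbb E[f(Z)\mid x]\big|=v^{-4}\big|\mathrm{Cov}\big(f(Z),(Z-\mathbb E[Z\mid x])^2\mid x\big)\big|\le\frac{2\,\mathrm{Lip}(f)}v.$$
Applying this to both formulas yields $|\psi_v''|\le2\min\{v^{-2},J^2\}/v\le4L_v/v$. Finally,
$$0\le J-J_v=\mathbb E\,\mathrm{Var}(V'(Z)\mid Z^v)\le\mathbb E\big(V'(Z)-V'(Z^v)\big)^2\le J^4v^2.\qquad∎$$

Now observe $x=\xi+vG$, so that $x_0=\delta Y+vG_0$ and $x_i=Z_i^v+hY$. Let $\bar Y=\mathbb E[Y\mid x]$. We compare $\bar Y$ with a one-step estimator in the style of Le Cam:
$$\hat Y=\frac1\Lambda\Big(\frac{\delta x_0}{v^2}-h\sum_{i=1}^D\psi_v(x_i)\Big),\qquad\Lambda=1+J_v+\frac{\delta^2}{v^2}.$$

**Lemma 3.** We have $\mathbb E(\hat Y-\bar Y)^2\le h^2L_v^2(1+J_v)/\Lambda^2$ and $\mathbb E(\hat Y-Y)^2\le4/\Lambda$.

*Proof.* Since $h^2D=1$, we can write $\Lambda(\hat Y-Y)=\Sigma-\mathcal E$, where
$$\Sigma=-Y+\frac{\delta G_0}v-h\sum_i\psi_v(Z_i^v),\qquad\mathcal E=h\sum_i\big[\psi_v(Z_i^v+hY)-\psi_v(Z_i^v)+hJ_vY\big].$$
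The variable $\Sigma$ is the derivative in $Y$ of the joint log-density of $(Y,x)$. Hence $\mathbb E[\Sigma\mid x]=0$. By independence, $\mathbb E\Sigma^2=\Lambda$.

Given $Y$, the summands of $\mathcal E$ are independent, so $\mathrm{Var}(\mathcal E\mid Y)\le h^2L_v^2Y^2$. To bound the conditional mean, let $\mathsf m(y)=\mathbb E\psi_v(Z^v+y)$. Then $\mathsf m'(0)=-J_v$ and
$$|\mathsf m''|\le L_v\int|\zeta_v'|\le L_v\sqrt{J_v}.$$
Taylor's formula gives $|\mathbb E[\mathcal E\mid Y]|\le\frac12hL_v\sqrt{J_v}\,Y^2$. Altogether, $\mathbb E\mathcal E^2\le h^2L_v^2(1+J_v)$.

The first claim follows from $\Lambda(\hat Y-\bar Y)=-\mathbb E[\mathcal E\mid x]$. For the second, $hL_v\le hJ^2\le1$ gives $\mathbb E\mathcal E^2\le\Lambda$, so $\mathbb E(\Sigma-\mathcal E)^2\le4\Lambda$. ∎

**(H2).** At $v=v_*$, Lemma 2 gives $\Lambda\ge J$. Take $\hat S=\sum_j\bar Y_j$. The errors $Y_j-\bar Y_j$ are independent and centered, and each has variance at most $4/J$ by Lemma 3. Thus $\mathbb E(S-\hat S)^2\le4r/J=o(1)$.

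**(H3).** The score of $x=\xi+vG$ has coordinates
$$s_0^*=\frac{\delta\bar Y-x_0}{v^2},\qquad s_i^*=\mathbb E[\psi_v(x_i-hY)\mid x].$$
Put $\Delta_i=\psi_v(x_i+h)-\psi_v(x_i)$, so that $|\Delta_i|\le hL_v$. Define a field $\tilde s=\tilde s^{(v)}$ by
$$\tilde s_0=\frac{\delta\hat Y-x_0}{v^2},\qquad\tilde s_i=\psi_v(x_i)-\hat Y\Delta_i .$$
Since $v^2\Lambda\ge v^2+\delta^2$ and $L_v\le J^2$, Lemma 3 gives
$$\mathbb E(s_0^*-\tilde s_0)^2\le\frac{2h^2J^5\delta^2}{(v^2+\delta^2)^2}.$$
For $i\ge1$, we have $s_i^*-\tilde s_i=\mathbb E[\mathcal T_i\mid x]+(\hat Y-\bar Y)\Delta_i$, where
$$\mathcal T_i=\psi_v(x_i-hY)-\psi_v(x_i)+Y\Delta_i.$$
The two derivative bounds in Lemma 2 give $|\mathcal T_i|\le2hL_v(|Y|+Y^2)\min\{1,h/v\}$. Therefore
$$\sum_{i\ge1}\mathbb E(s_i^*-\tilde s_i)^2\le CL_v^2\min\{1,h^2/v^2\}+2h^2L_v^4 .$$

Set $F_t(x)=e^t\tilde s^{(v_t)}(e^tx)$. Since $e^{2t}dt=v\,dv$,
$$\mathcal L_\nu(F)\le\int_0^\infty\mathbb E|s^*-\tilde s|^2\,v\,dv\le Ch^2\big(J^5+J^4\log(1/h)+J^6\big)\le Cr^{-13/4}.$$
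This is $o(1/(Nr))$.

Each coordinate of $F$ is a sum of $O(D)$ functions of $t$ and at most two coordinates of $x$. These functions are tame. This follows from Lemma 2, the bounds $e^T\le\mathrm{poly}$ and $v_t^2\ge2t$, and the relations
$$|\psi_v(z)|\le L_v(|z|+\mathbb E|Z^v|),\qquad\partial_v\psi_v=v(\psi_v''+2\psi_v\psi_v'),\qquad\partial_vJ_v=-2v\,\mathbb E\,\psi_v'(Z^v)^2 .$$
The first relation uses $\mathbb E\psi_v(Z^v)=0$, and the other two come from the heat equation. Lemma 1 now gives (H3).

Since $r\ge cd^{1/13}$, Proposition 1 yields claim 3. ∎

### A.5 Proof of Corollary 1

The normalization in (2) gives $\|s_\theta\|\le\frac1m\sum_i|a_i|\le|\theta|$. Along gradient flow,
$$|\theta(\tau)|^2\le\tau\int_0^\tau|\dot\theta|^2\le\tau\,\mathcal L_p(0)\le\tau\cdot\mathrm{poly}.$$
Hence $\|s_{\theta(\tau)}\|\le R$ for $\tau\le R$, and claim 1 follows from (a).

For claim 2, take $e(t)=(t/T,1)$. Let $\rho_0$ be uniform on the $n_0\le\mathrm{poly}$ normalized neurons that appear in $\nabla\log p_0$ or in the network $s^\circ$ of Step 4. Then $\nabla\log p_0$ has polynomial RKHS norm.

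If $m\ge d^C$, then with probability $1-o(1)$ each neuron is drawn at least $m/(2n_0)$ times. Splitting each coefficient equally among the copies gives $s^\circ=s_{\theta^\circ}$ with $|\theta^\circ|\le\mathrm{poly}$, uniformly in $m$. The loss is convex in $\theta$, so for $\tau\ge d^C$,
$$\mathcal L_p(s_{\theta(\tau)})\le\mathcal L_p(s^\circ)+\frac{|\theta^\circ|^2}{2\tau}=\kappa+o(1).$$
Now apply (c). ∎

### A.6 Proof of Theorem 3

**The target.** Put $d=n+n'$ and $\delta=d^{-8}$. Fix a smooth function $\chi:\mathbb R\to[-1,1]$ with $\chi(u)=\mathrm{sign}(u)$ for $|u|\ge1$. Extend $\mathsf G$ multilinearly, and set $H(u)=\mathsf G(\chi(u_1/\delta),\dots,\chi(u_n/\delta))$. Let $p_0$ be the law of
$$(\delta U,\ d\cdot H(U)+Z),$$
where $U\in\mathbb R^n$ and $Z\in\mathbb R^{n'}$ are independent standard Gaussian vectors.

This is a $\mathrm{poly}$-Lipschitz image of a Gaussian, so (F3) gives claim 2. Up to a constant,
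$$-\log p_0(y,z)=\frac{|y|^2}{2\delta^2}+\frac12\sum_j\big(z_j-d\cdot H_j(y/\delta)\big)^2 .$$
Each summand over $j$ involves at most five coordinates, and the first term is separable. Lemma 1 gives claim 1.

**Two comparison laws.** Let $b=\mathrm{sign}(U)$, and let $b'$ be uniform on $\{\pm1\}^{n'}$. Let $p_0'$ and $q_0$ be the laws of $(0,\ d\cdot\mathsf G(b)+Z)$ and $(0,\ d\cdot b'+Z)$. We have $H(U)=\mathsf G(b)$ except with probability at most $n\delta$. Coupling the two constructions gives $\mathrm{TV}(p_{1/2},p'_{1/2})\le Cd\delta$.

**The loss as a test.** Clip each output of $s$ to $[-d^2,d^2]$. For $t\ge1$, each coordinate of $\nabla\log p_t$ is a conditional expectation of a Gaussian with bounded variance, so it has a bounded fourth moment. Clipping therefore increases $\mathcal L_p^{[1,T]}(s)$ by at most $CTd^{-3}=o(1)$. From now on, $s$ denotes the clipped network.

Given a point $x$, draw $t$ uniformly from $[1,T]$ and $W\sim\gamma$. Set $\varsigma^2=1-e^{1-2t}$, $X=e^{1/2-t}x+\varsigma W$, and
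$$\Phi=(T-1)\big(|s_t(X)|^2+2s_t(X)\cdot W/\varsigma\big).$$
For $\mu\in\{p,p',q\}$ and $x\sim\mu_{1/2}$, the identity $\nabla\log\mu_t(X)=-\mathbb E[W\mid X,t]/\varsigma$ gives
$$\mathbb E_\mu\Phi=\mathcal L_\mu^{[1,T]}(s)-\int_1^TI(\mu_t)\,dt .$$
For large $d$ we have $\mathbb E[\Phi^2\mid x]\le d^{11}$. The total variation bound then gives $\mathbb E_p\Phi-\mathbb E_{p'}\Phi=o(1)$.

We claim that also $\mathbb E_{p'}\Phi-\mathbb E_q\Phi=o(1)$. Clipping $\Phi$ to $[-d^{12},d^{12}]$ changes its mean by at most $1/d$. Given a string $\mathsf G(b)$ or $b'$, a randomized circuit of polynomial size can simulate the clipped $\Phi$ with error $o(1)$ in the mean. Indeed, $s$ is $2^{\mathrm{poly}}$-Lipschitz, so polynomially many bits of precision suffice. Let the circuit accept with probability $\frac12(1+\Phi/d^{12})$. A nonvanishing difference of means would give it an inverse-polynomial advantage, which is excluded.

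**The entropy gap.** Since $\mathcal L_q^{[1,T]}(s)\ge0$, these comparisons and (F2) give
$$\mathcal L_p^{[1,T]}(s)\ge\big[\mathsf h(q_1)-\mathsf h(p_1)\big]-\big[\mathsf h(q_T)-\mathsf h(p_T)\big]-o(1).$$
The laws $p_t$ and $q_t$ are mixtures of translates of the same Gaussian, indexed by $U$ and $b'$ respectively. Write $X_t\sim p_t$ and $X_t'\sim q_t$, and let $\mathrm{MI}$ denote mutual information. Then
$$\mathsf h(q_t)-\mathsf h(p_t)=\mathrm{MI}(b';X_t')-\mathrm{MI}(U;X_t).$$
At $t=T$, both terms are at most $Cd^3e^{-2T}=o(1)$.

At $t=1$, the string $b'$ can be decoded with exponentially small error probability. Fano's inequality gives $\mathrm{MI}(b';X_1')=n'\log2-o(1)$. On the other hand,
$$\mathrm{MI}(U;X_1)\le n\log2+\mathrm{MI}(U;X_1\mid b).$$
Comparing the Gaussian indexed by $U$ with the component of $p_1'$ indexed by $b$ gives
$$\mathrm{MI}(U;X_1\mid b)\le C\,\mathbb E\big[\delta^2|U|^2+d^2|H(U)-\mathsf G(b)|^2\big]=o(1).$$
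The original network therefore has loss at least $(n'-n)\log2-o(1)$, which tends to infinity. ∎

### A.7 Proof of Theorem 4

We may assume $\beta\ge1$. Define
$$F_t(z)=\frac{\nabla P_te^{zf}}{P_te^{zf}},\qquad z\in\mathcal D=\{|\mathrm{Re}\,z|<2,\ |\mathrm{Im}\,z|<1/\beta\}.$$
Then $\nabla\log p_t=-x+F_t(1)$.

**The approximation error.** On $\mathcal D$ we have $\mathrm{Re}\,e^{zf}\ge e^{-2\beta}\cos1$, so $|P_te^{zf}|\ge e^{-2\beta}/2$. Apply the energy inequality
$$\int_0^\infty\mathbb E_\gamma|\nabla P_t\varphi|^2dt\le\tfrac12\mathbb E_\gamma|\varphi|^2$$
with $\varphi=e^{zf}$. It shows that $F$ is bounded by $C_\beta$ as a map from $\mathcal D$ to $L^2(dt\otimes\gamma)$. Being bounded and pointwise holomorphic, this map is holomorphic.

Let $\Psi$ map the unit disc conformally onto $\mathcal D$ with $\Psi(0)=0$, and put $u_*=\Psi^{-1}(1)$. The number $|u_*|<1$ depends only on $\beta$. Expand $F_t(\Psi(u))=\sum_jA_{j,t}u^j$. By Cauchy's estimate, $\|A_j\|_{L^2(dt\otimes\gamma)}\le C_\beta$. Define
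$$s_t(x)=-x+\mathrm{Re}\sum_{j\le k}A_{j,t}(x)\,u_*^j .$$
Since $p_t\le e^{2\beta}\gamma$, we get $\mathcal L_p(s)\le C_\beta|u_*|^{2k}$. This is at most $\varepsilon$ for some $k\le C_\beta\log(1/\varepsilon)$.

**The norm.** Let $\|\varphi\|_{\mathcal A}=\int(1+|\omega|)\,|\hat\varphi|(d\omega)$, with the Euclidean norm inside the integral for vector fields. This norm is submultiplicative, and $P_t$ does not increase it. By assumption, $\|f\|_{\mathcal A}\le B$ and $\|\nabla f\|_{\mathcal A}\le B$.

For $|z|\le1/(4B)$, using $\nabla P_t=e^{-t}P_t\nabla$,
$$\|P_te^{zf}-1\|_{\mathcal A}\le e^{1/4}-1<\tfrac12,\qquad\|\nabla P_te^{zf}\|_{\mathcal A}\le\tfrac14e^{1/4}<\tfrac12 .$$
By the Neumann series, $F_t(z)$ is holomorphic in this norm on that disc, with $\|F_t(z)\|_{\mathcal A}\le1$.

Since $\mathcal D\subset\{|z|<3\}$, the Schwarz lemma gives $|\Psi(u)|\le3|u|$. Cauchy's estimate on the circle $|u|=1/(12B)$ then yields $\|A_{j,t}\|_{\mathcal A}\le(12B)^j$ for every $t$.

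The real part of a field $\varphi$ is a two-layer network with activation $\sin$ and norm at most $C\|\varphi\|_{\mathcal A}$. The term $-x$ has norm at most $d$. Therefore
$$\|s\|\le d+C(12B)^k\le d+B^{C_\beta\log(1/\varepsilon)}.\qquad∎$$
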